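# Sharp thresholds for least-squares inference after marginal screening in normal regression models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the procedure that keeps the $m=o(n)$ of $p\ge n$ covariates most correlated with the response and then thresholds their least-squares t-statistics on the same sample. The design is fixed and the errors are normal. We show that the F-statistic of the fitted noise is at most $(2+o_P(1))\log(p/m)$. This holds for every design if $m\log(p/m)=o(n)$, and otherwise for designs in which no covariate has non-vanishing correlation with too many others. For $m\to\infty$ and $\log p=o(n)$, we construct designs with vanishing correlations that attain the bound. In them, one irrelevant covariate has an absolute t-statistic asymptotic to any prescribed fraction of $\{2m\log(p/m)\}^{1/2}$. Over the designs considered, assuming successful screening and signals and screened eigenvalues bounded away from zero, a consistent threshold exists if and only if $m\log(p/m)=o(n)$. For the customary $m=\lfloor n/\log n\rfloor$, this means $p=n^{1+o(1)}$.

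**MSC 2020 subject classifications:** Primary 62J05; secondary 62E20, 62J15.

**Keywords and phrases:** Marginal screening, Freedman's paradox, F-test, thresholding least-squares, post-selection inference.

## 1. Introduction

When a regression model has more covariates than observations, it is common to keep the $m$ covariates with the largest marginal correlations and to continue by least-squares. Giurcanu (2016) proposed to threshold the resulting t-statistics and refit. He argued that this thresholding least-squares estimator (TLSE) has the oracle property for $p=\exp(o(n))$ and $m=o(n)$. The purpose of this paper is to determine how large the threshold must be, and for which $m$ and $p$ a consistent threshold exists.

Conditions under which marginal screening retains the relevant covariates were given by Fan and Lv (2008) and Huang, Horowitz and Ma (2008). Freedman (1983) showed that screening distorts the subsequent F- and t-statistics, with asymptotic formulas for orthogonal designs. Fan, Guo and Hao (2012) showed that it biases the variance estimator downwards. Wasserman and Roeder (2009) avoided these effects by splitting the sample, and Lee and Taylor (2014) by conditioning on the selected set.

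Bounds for general fixed designs have been obtained by protecting against all selection rules at once. With a known or independently estimated variance, this gives critical values of order at most $\{m\log(p/m)\}^{1/2}$; see Berk et al. (2013) and Bachoc, Blanchard and Neuvial (2018). Their lower bounds use a search for the most significant submodel, and so do not show what marginal screening does. Fan, Shao and Zhou (2018) studied the best spurious fit by $m$ random covariates when $m\log p$ is small relative to $n$.

The situation changes when $\lambda=2m\log(p/m)/n$ has a positive limit. A union bound then limits the ratio of fitted to residual noise only to $e^\lambda-1$. This cannot be improved for general selection rules, since greedy encoders of sparse regression codes attain it (Venkataramanan, Sarkar and Tatikonda, 2014).

In this paper, we show that for marginal screening $e^\lambda-1$ can be replaced by $\lambda$, even if $\lambda\to\infty$. We assume normal errors and a bound on the number of correlated covariates, which is void when $\lambda\to0$. We then construct designs in which the ratio $\lambda$ is attained and nearly all of it appears in a single t-statistic. It follows that, over these designs, the Scheffé threshold must be multiplied by exactly $\{2\log(p/m)\}^{1/2}$. Unless $\lambda\to0$, an irrelevant covariate can outrank a relevant one of fixed size.

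Section 2 contains the upper bound and the resulting choice of threshold. Section 3 contains the example and its consequences for the oracle property. Proofs are collected in the Appendix.

## 2. Least-squares after screening

Let $Y=X\beta+\epsilon$, where $X\in\mathbb R^{n\times p}$ is non-random and the errors are i.i.d. $N(0,\sigma^2)$, with $\sigma$ fixed. The columns of $X$ are centered and are written $n^{1/2}x_j$, with $\|x_j\|=1$. We also center the response. From now on, therefore, $\epsilon/\sigma$ is a standard normal vector of the hyperplane $H=\{v\in\mathbb R^n:\sum_iv_i=0\}$. Let $J_\beta=\{j:\beta_j\ne0\}$.

Let $M$ consist of the $m$ indices with the largest scores $|x_j^TY|$, with ties broken by index. This is also the ranking by marginal t-statistics. Let $P$ be the projection onto the span of $\{x_j:j\in M\}$, and let $\rho_1\le\rho_2$ be the extreme eigenvalues of $\Omega=n^{-1}X_M^TX_M$. If $\rho_1>0$, let $\bar\beta$ be the least-squares estimator in the screened model, and set

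$$\bar\sigma^2=\frac{\|Y-PY\|^2}{n-m},\qquad \bar\sigma_{jj}^2=\frac{\bar\sigma^2(\Omega^{-1})_{jj}}{n},\qquad T_j=\frac{\bar\beta_j}{\bar\sigma_{jj}}.$$

The TLSE is the least-squares fit on $\hat J=\{j\in M:|T_j|>\gamma\}$. It equals the oracle estimator when $\hat J=J_\beta$, so the oracle property reduces to $\Pr(\hat J=J_\beta)\to1$. Define

$$\lambda=\frac{2m\log(p/m)}{n},\qquad \gamma_0=(n\lambda)^{1/2},\qquad V=\frac{\|P\epsilon\|^2}{\|\epsilon-P\epsilon\|^2}.$$

Thus $(n-m)V/m$ is the F-statistic of the fitted noise. We use the following conditions.

**C.1** $p\ge n$ and $m=o(n)$.

**C.2** There are sequences $r_n\to r\in[0,1)$ and $k=k_n$, with $m\log(1+k/m)=o(n)$, such that for each $j$ at most $k$ indices $i$ satisfy $|x_i^Tx_j|>r_n$.

**C.3** $\Pr(J_\beta\subseteq M,\ \rho_1>0)\to1$.

If $\lambda\to0$, every design satisfies C.2 with $r=0$ and $k=p$. For any $\lambda$, the condition allows each covariate to be arbitrarily correlated with $O(m)$ others.

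### 2.1. The F-statistic

Lemma 2.1 shows that few covariates have a mean score close to the screening cutoff. Let $\bar\Phi$ be the standard normal upper tail.

**Lemma 2.1.** *Let $0\le r<1$, and suppose that for each $j$ at most $k$ indices $i$ satisfy $|x_i^Tx_j|>r$. Fix $v\in H$ and let $g$ be standard normal in $H$. Let $\tau(g)$ be the $m$th largest of the numbers $|x_i^T(v+g)|$, let $\tau_0$ be its smallest median, and let $d_j=(\tau_0-|x_j^Tv|)_+$. Then*

$$\sum_{j=1}^p\bar\Phi\Big(\frac{d_j+1}{1-r}\Big)\le6(m+k).$$

We apply this lemma after revealing part of the error. Take $\sigma=1$, let $w$ be an independent copy of $\epsilon$, let $\eta=\eta_n\in(0,1)$ and $\theta=(1-\eta^2)^{1/2}$, and set

$$g=\eta\epsilon+\theta w,\qquad h=\theta\epsilon-\eta w. \tag{2.1}$$

Then $g$ and $h$ are independent standard normal vectors, and $\epsilon=\theta h+\eta g$. Describing an arbitrary set of $m$ covariates takes about $\gamma_0^2/2$ nats. Lemma 2.2 shows that, given $h$ and for $r=0$, the set $M$ takes only a fraction $\eta^2$ of this, up to $o(n)$.

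**Lemma 2.2.** *Suppose that C.1–C.2 hold. There are numbers $\ell(S)$, indexed by the $m$-subsets of $\{1,\dots,p\}$ and random only through $h$, such that $\sum_Se^{-\ell(S)}\le1$ and*

$$\{2\ell(M)\}^{1/2}\le\frac{1+o_P(1)}{1-r}\,\eta\gamma_0+o_P(n^{1/2}).$$

Theorem 2.1 is our main upper bound. It places no condition on $\beta$.

**Theorem 2.1.** *Suppose that C.1–C.2 hold. Then*

$$V\le\{(1-r)^{-2}+o_P(1)\}\,\lambda.$$

The case $\lambda\to0$ is the familiar union bound, and the new content is the remaining range. There, a large value of $V$ would let $h$ and $X_M$ explain more of $g$ than Lemma 2.2 permits. The decomposition (2.1) is used for randomized selection by Rasines and Young (2023); here it enters only the proof. Controlling selection effects by description length or information follows Barron, Birgé and Massart (1999) and Russo and Zou (2020).

We do not know whether C.2 can be removed for normal errors. Proposition 2.1 shows that C.2 and normality cannot both be removed, even for bounded errors and bounded $\lambda$.

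**Proposition 2.1.** *Let $n=md$ and $p=m2^{d-1}$, where $d\to\infty$ and $d=o(n^{1/2})$, so that $\lambda\to2\log2$. Let $\beta=0$ and let the errors be independent symmetric signs. There are designs for which $\Pr(\bar\sigma=0)\to1$.*

### 2.2. Thresholding parameter selection

Corollary 2.1 bounds the bias of the variance estimator and gives a Scheffé procedure that remains valid after screening, without sample splitting.

**Corollary 2.1.** *Suppose that C.1–C.3 hold with $r=0$. Then*

*(i) $\bar\sigma^2\ge(1+o_P(1))\,\sigma^2/(1+\lambda)$;*

*(ii) $n(\bar\beta-\beta_M)^T\Omega(\bar\beta-\beta_M)/\bar\sigma^2\le(1+o_P(1))\gamma_0^2$;*

*(iii) if $\gamma\ge(1+\delta)\gamma_0$ for a fixed $\delta>0$, then $\Pr(\hat J\subseteq J_\beta)\to1$. If also $(n\rho_1)^{1/2}\min_{j\in J_\beta}|\beta_j|\ge2\sigma\gamma$ with probability tending to one, then $\Pr(\hat J=J_\beta)\to1$.*

## 3. Least favorable designs

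### 3.1. Attainment of the bound

The marginal noise terms $x_j^T\epsilon$ are uniformly of order $(\log p)^{1/2}$. One might therefore expect a threshold far below $\gamma_0$ to suffice when all correlations are small. Theorem 3.1 shows that it does not.

**Theorem 3.1.** *Suppose that C.1 holds, $m\to\infty$ and $\log p=o(n)$. Fix $\omega>0$ and define $\kappa>1$ by $\kappa+\kappa^{-1}=2+\omega$. Let $\beta=(\sigma b,0,\dots,0)^T$, where $b=b_n>0$ and $nb^2/(m+\log p)\to\infty$. There are non-random designs such that*

*(i) $\max_{i\ne j}|x_i^Tx_j|\to0$ and $\Pr(\{1,2\}\subseteq M)\to1$;*

*(ii) $\rho_1\ge\kappa^{-1}+o_P(1)$ and $\rho_2\le(\kappa+o_P(1))(1+\lambda)$;*

*(iii) $V/\lambda\to1$ and $T_2^2/\gamma_0^2\to\omega/(1+\omega)$ in probability;*

*(iv) $|T_1|\le(1+o_P(1))\,b\{n(1+\lambda)\}^{1/2}+o_P(\gamma_0)$;*

*(v) if $m\ge\log n$ and $\log p=O(n/\log n)$, then for a constant $C$, $\max_i\sum_{j\in M}X_{ij}^2\le Cm$ with probability tending to one.*

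As in the example of Berk et al. (2013), one covariate is equally correlated with many others. Here no search for significance is needed. A vanishing correlation with the relevant covariate makes screening choose columns whose spurious correlations nearly all have the same sign, and these accumulate in $T_2$.

Taking $b^2$ to be a small multiple of $\lambda/(1+\lambda)$ gives $|T_2|>|T_1|$ with probability tending to one. For bounded $\lambda$, the signal order $\sigma\{m\log(p/m)/n\}^{1/2}$ in Corollary 2.1(iii) is thus necessary for this procedure, even with one relevant covariate.

### 3.2. The oracle property

Call a sequence of models *regular* if C.2 holds with $r=0$, C.3 holds, the non-zero coefficients are bounded away from zero, and $\rho_1$ exceeds a positive constant with probability tending to one. Corollary 3.1 answers the two questions raised in the Introduction.

**Corollary 3.1.** *Suppose that C.1 holds, $m\to\infty$ and $\log p=o(n)$.*

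*(i) Fix $\delta\in(0,1)$. If $\gamma\ge(1+\delta)\gamma_0$, then $\Pr(\hat J\subseteq J_\beta)\to1$ in every regular sequence. If $\gamma\le(1-\delta)\gamma_0$, this probability tends to zero in some regular sequence.*

*(ii) A choice of $\gamma$ giving the oracle property in every regular sequence exists if and only if $m\log(p/m)=o(n)$. The necessity also holds for data-dependent $\gamma$.*

For instance, let $m=\lfloor n/\log n\rfloor$ and $p=n^2$, so that $\lambda\to2$. The smallest possible limit of $\bar\sigma^2$ in a regular sequence is $\sigma^2/3$. An irrelevant covariate can outrank a relevant one of any fixed size below $(2/3)^{1/2}\sigma$.

To compare with Section 2.3 of Giurcanu (2016), two of its conditions need interpretation. The bound $o(m)$ on the squared row norms in his B.2 must be read as $O(m)$, since their average is $m$. We also read his (2.4a)–(2.4b) in the screened model, since otherwise (2.4a) requires $\gamma^2>p-|J_\beta|$.

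Now let $b$ be constant, $\lambda$ bounded and $m\ge\log n$. With probability tending to one, the models of Theorem 3.1 satisfy his B.1–B.3, and $\gamma^2=C'm$ satisfies (2.4a)–(2.4b) for a large constant $C'$. Yet $\Pr(2\in\hat J)\to1$. Those conditions therefore do not imply selection consistency. His Scheffé and Bonferroni thresholds, at the level $1/(2\log n)$ used there, are $o(\gamma_0)$ and fail in the same way. None of this affects his results for $p<n$.

## Appendix

We take $\sigma=1$ and use three standard facts.

(a) A 1-Lipschitz function of a standard normal vector exceeds its mean, or its median, by $x$ with probability at most $e^{-x^2/2}$ (Boucheron, Lugosi and Massart, 2013).

(b) If $u$ is uniform on the unit sphere of $\mathbb R^d$ and $\|v\|\le1$, then $\Pr(|u^Tv|>x)\le2e^{-dx^2/2}$ (Ball, 1997).

(c) For $s\le d$, the singular values of a $d\times s$ standard normal matrix lie within $s^{1/2}+x$ of $d^{1/2}$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

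*Proof of Lemma 2.1.* Call $j$ *high* if at most $m+k$ indices $i$ satisfy $|x_i^T(v+g)|\ge|x_j^T(v+g)|$. By considering the high index with the smallest score, we see that at most $m+k$ indices are high.

Fix $j$. Changing the sign of $x_j$ if necessary, assume $x_j^Tv\ge0$. Let $\xi=x_j^Tg$, let $\xi'$ be an independent $N(0,1)$ variable, and set $g'=g+(\xi'-\xi)x_j$. Then $g'$ is standard normal and independent of $\xi$, and $x_j^Tg'=\xi'$. Since $1/2-\Pr(|\xi'|>1)>1/6$, the event

$$\tau(g')\le\tau_0,\qquad|\xi'|\le1,\qquad\xi>\frac{d_j+1}{1-r}$$

has probability at least $\bar\Phi((d_j+1)/(1-r))/6$. On this event,

$$x_j^T(v+g)\ge\tau_0-d_j+\xi>\tau_0+r(\xi+1).$$

At most $m-1$ indices satisfy $|x_i^T(v+g')|>\tau_0$, and at most $k$ satisfy $|x_i^Tx_j|>r$. Every other index satisfies $|x_i^T(v+g)|\le\tau_0+r(\xi+1)$. Hence $j$ is high. Summing the probabilities over $j$ proves the lemma. □

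*Proof of Lemma 2.2.* We have $Y=\eta(v+g)$ with $v=(X\beta+\theta h)/\eta$. Apply Lemma 2.1 conditionally on $h$, with $r_n$ in place of $r$, and put $D_j=(d_j+2)/(1-r_n)$. Since $\bar\Phi(x)\ge(2\pi)^{-1/2}e^{-(x+1)^2/2}$ for $x\ge0$, we obtain $\sum_je^{-D_j^2/2}\le16(m+k)$. Therefore

$$\sum_{|S|=m}\exp\Big(-\frac12\sum_{j\in S}D_j^2\Big)\le\frac{\{16(m+k)\}^m}{m!}\le e^K,$$

where $K=m\log\{16e(1+k/m)\}=o(n)$. Define $\ell(S)=K+\frac12\sum_{j\in S}D_j^2$.

For $j\in M$ we have $|x_j^T(v+g)|\ge\tau(g)$, and so $d_j\le|x_j^Tg|+|\tau(g)-\tau_0|$. The function $\tau$ is 1-Lipschitz, so $\tau(g)-\tau_0=O_P(1)$ by (a). By (2.1) and the triangle inequality,

$$(1-r_n)\Big(\sum_{j\in M}D_j^2\Big)^{1/2}\le\eta\Big(\sum_{j\in M}(x_j^T\epsilon)^2\Big)^{1/2}+\Big(\sum_{j\in M}(x_j^Tw)^2\Big)^{1/2}+O_P(m^{1/2}).$$

The sum involving $w$ has expectation $m$, because $w$ is independent of $M$. For fixed $a\in(0,1/2)$, Jensen's and Markov's inequalities give

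$$\frac am\sum_{j\in M}(x_j^T\epsilon)^2\le\log\Big(\frac1m\sum_{j=1}^pe^{a(x_j^T\epsilon)^2}\Big)\le\log(p/m)+O_P(1).$$

As $p/m\to\infty$ and $a$ is arbitrary, $\sum_{j\in M}(x_j^T\epsilon)^2\le(1+o_P(1))\gamma_0^2$. The lemma follows, since $m+K=o(n)$. □

*Proof of Theorem 2.1.* Let $P_S$ be non-random projections of rank at most $m+1$, let $\sum_Se^{-\ell(S)}\le1$, and let $g$ be standard normal. By (a) and a union bound, with probability at least $1-e^{-x}$,

$$\|P_Sg\|\le(m+1)^{1/2}+\{2\ell(S)+2x\}^{1/2}\quad\text{for all }S. \tag{A.1}$$

By passing to subsequences, it suffices to treat the cases $\lambda\to0$ and $\lambda\ge\lambda_0>0$.

If $\lambda\to0$, apply (A.1) to $\epsilon$ with $\ell(S)=m\log(ep/m)$. This gives $\|P\epsilon\|^2\le(1+o_P(1))n\lambda$. Hence $\|\epsilon-P\epsilon\|^2=n(1+o_P(1))$, and the result follows.

Suppose now that $\lambda\ge\lambda_0$. Fix $0<\delta<\min\{\lambda_0,(1-r)^2\}/2$ and take $\eta^2=\delta/\lambda<1/2$ in (2.1). Let $P_S$ project onto the span of $h$ and $\{x_j:j\in S\}$. Apply (A.1) conditionally on $h$, with $\ell$ from Lemma 2.2. Since $\eta\gamma_0=(\delta n)^{1/2}$,

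$$n^{-1}\|P_Mg\|^2\le\delta(1-r)^{-2}+o_P(1). \tag{A.2}$$

To bound the left side from below, note that $0<V<\infty$ almost surely, and set

$$u_0=\frac{\|\epsilon\|^2}{\|P\epsilon\|^2}P\epsilon-\epsilon,\qquad u=u_0+\frac\eta\theta w=\frac{\|\epsilon\|^2}{\|P\epsilon\|^2}P\epsilon-\frac h\theta.$$

The last expression shows that $u$ is in the range of $P_M$. Moreover, $u_0^T\epsilon=0$ and $\|u_0\|^2=\|\epsilon\|^2/V$. Since $w$ is independent of $\epsilon$, we have $w^Tu_0=O_P(1)\|u_0\|$ and $w^T\epsilon=O_P(n^{1/2})$. Thus

$$g^Tu=\eta\|w\|^2+\frac{\eta^2}{\theta}\epsilon^Tw+\theta w^Tu_0=\eta n(1+o_P(1))+O_P(1)\|u_0\|.$$

The cross term in $\|u\|^2$ is $O_P(n^{-1/2})(\|u_0\|^2+n\eta^2/\theta^2)$, so

$$\|u\|^2=n(1+o_P(1))\big(V^{-1}+\eta^2/\theta^2\big).$$

Using $\theta^{-2}\le2$, we conclude that

$$\frac{\|P_Mg\|^2}{n}\ge\frac{(g^Tu)^2}{n\|u\|^2}\ge\frac{\eta^2V}{1+2\eta^2V}-o_P(1). \tag{A.3}$$

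The function $x/(1+2x)$ has a continuous increasing inverse on $[0,1/2)$, and $\delta(1-r)^{-2}<1/2$. Hence (A.2) and (A.3) give

$$V/\lambda=\eta^2V/\delta\le\{(1-r)^2-2\delta\}^{-1}+o_P(1).$$

Since $\delta$ can be arbitrarily small, the theorem follows. □

*Proof of Proposition 2.1.* Divide the observations into $m$ blocks of size $d$. For each block, take the $2^{d-1}$ vectors $v$ that vanish outside it and have entries $\pm1$ in it, the first being $+1$. Center and standardize these vectors to obtain the design.

Let $\epsilon^0$ be the uncentered error. In each block, one vector agrees with $\epsilon^0$ up to sign and has $|v^T\epsilon^0|=d$. All others have $|v^T\epsilon^0|\le d-2$. Centering changes these inner products by at most $d|n^{-1}\sum_i\epsilon_i^0|=o_P(1)$, and leaves the squared lengths in $[d(1-d/n),d]$. Since $d^2/n\to0$, screening selects the $m$ matching vectors with probability tending to one. Their centered versions span the centered response. □

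*Proof of Corollary 2.1.* On the event in C.3, $\bar\sigma^2=\|\epsilon\|^2/\{(n-m)(1+V)\}$, and the statistic in (ii) equals $(n-m)V$. Theorem 2.1 gives (i) and (ii). By the Cauchy–Schwarz inequality,

$$\max_{j\in M}|\bar\beta_j-\beta_j|/\bar\sigma_{jj}\le(1+o_P(1))\gamma_0,$$

which gives the first part of (iii). Also $\bar\sigma_{jj}\le(1+o_P(1))(n\rho_1)^{-1/2}$ uniformly in $j$. Under the signal condition, therefore,

$$\min_{j\in J_\beta}|T_j|\ge\gamma\{2-(1+\delta)^{-1}-o_P(1)\},$$

which exceeds $\gamma$ with probability tending to one. □

*Proof of Theorem 3.1.* We first use a random design, independent of $\epsilon$. Write $A\simeq B$ if $A/B\to1$ in probability.

*Step 1: the design.* Let $e_1,e_2\in H$ be orthonormal vectors with entries bounded in absolute value by $(2/n)^{1/2}$, such as the first discrete sine and cosine vectors. Let $E$ be their orthogonal complement in $H$, of dimension $n-3$. Let $u_3,\dots,u_p$ be independent and uniform on the unit sphere of $E$. Put $\mu=bn^{1/2}$, $s=m-2$, and

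$$a_1^2=\frac{(\log p)^{1/2}}{\mu},\qquad a_2^2=\frac1{\mu m^{1/2}},\qquad a_3^2=\frac{\omega(1+\lambda)}s,$$

with positive roots. The assumptions imply

$$a_1,\ a_3,\ ma_2^2,\ a_2/a_1\to0,\qquad\mu a_2\to\infty,\qquad\mu a_1/(\log p)^{1/2}\to\infty. \tag{A.4}$$

Define

$$x_1=e_1,\qquad x_2=a_1e_1+c_1e_2,\qquad x_j=a_2e_1+a_3e_2+c_2u_j\quad(j\ge3),$$

where $c_1,c_2\to1$ make these unit vectors. By (b), $\max_{i\ne j}|u_i^Tu_j|=o_P(1)$. Since $Y=\mu e_1+\epsilon$ and $\max_j|x_j^T\epsilon|=O_P((\log p)^{1/2})$, part (i) follows from (A.4). We work on the event $M=\{1,2\}\cup S$, where $|S|=s$.

*Step 2: the selected scores.* Write $\epsilon=\xi_1e_1+\xi_2e_2+R\nu$, where $\nu$ is a unit vector of $E$ and $R\simeq n^{1/2}$. Put $N=n-6$. Given $\epsilon$, the variables $z_j=N^{1/2}u_j^T\nu$ are independent, with density $\psi(z)\propto(1-z^2/N)_+^{N/2}$. Let $G$ be their upper tail. Since $(\log\psi)'(z)\le-z$ for $0\le z<N^{1/2}$,

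$$G(x+y)\le e^{-xy}G(x),\qquad x,y\ge0. \tag{A.5}$$

Also $\psi(x+1)\le G(x)\le\psi(x)/x$ for $x>0$, and $\psi(0)\to(2\pi)^{-1/2}$. Hence $\log G(x)\simeq-x^2/2$ when $x\to\infty$ and $x=o(n^{1/2})$. Defining $t$ by $(p-2)G(t)=s$, we obtain $t^2\simeq2\log(p/m)$.

By (A.5), the number of $j\ge3$ with $z_j\ge t-1$ is binomial with mean at least $se^{t-1}$. It is therefore at least $s$ with probability tending to one. The scores of the indices $j\ge3$ are a common multiple of $|z_j+A|$, where

$$A=N^{1/2}(\mu a_2+a_2\xi_1+a_3\xi_2)/(c_2R)\to\infty$$

in probability. So, with probability tending to one, every $j\in S$ has $z_j\ge t-1$ or $z_j\le-t-1$. In that case

$$\sum_{j\in S}(z_j-t)^2\le s+\sum_{j\ge3}(z_j-t)_+^2+4\sum_{j\ge3}z_j^2\,I(z_j\le-t-1).$$

By (A.5), the last two sums have expectations $O(s/t^2)$ and $O(st^2e^{-t})$.

Let $U$ have columns $u_j$, $j\in S$, and put $\zeta=U^T\nu$ and $\iota=s^{-1/2}(1,\dots,1)^T$. With $\lambda_1=st^2/N\simeq\lambda$, we have shown that

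$$\|\zeta-\lambda_1^{1/2}\iota\|^2=O_P(m/n)=o_P(\min\{1,\lambda\}). \tag{A.6}$$

*Step 3: the Gram matrix.* Write $u_j=\zeta_j\nu+(1-\zeta_j^2)^{1/2}v_j$ for $j\in S$. Given $\epsilon$ and all the $z_j$, the set $S$ is fixed and the $v_j$ are independent uniform unit vectors in a space of dimension $n-4$. Represent them as the normalized columns of a normal matrix, whose column lengths lie between its extreme singular values. Since $s=o(n)$, and $\max_j\zeta_j^2=o_P(1)$ by (b), fact (c) gives

$$U^TU=\Gamma+\zeta\zeta^T,\qquad\|\Gamma-I\|=o_P(1)$$

in spectral norm. Together with (A.6), this yields $\zeta^T\Gamma^{-1}\zeta\simeq\lambda$ and, uniformly in $y\in\mathbb R^s$,

$$\|Uy\|^2=(1+o_P(1))\{\|y\|^2+\lambda(\iota^Ty)^2\}. \tag{A.7}$$

Let $W=(U^TU)^{-1}$. By (A.7) and the identity $W\zeta=\Gamma^{-1}\zeta/(1+\zeta^T\Gamma^{-1}\zeta)$,

$$\iota^TW\iota\simeq\frac1{1+\lambda},\qquad\iota^TW\zeta\simeq\frac{\lambda^{1/2}}{1+\lambda}. \tag{A.8}$$

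For $y=(y_j)_{j\in S}$, the squared length of $y_1x_1+y_2x_2+\sum_{j\in S}y_jx_j$ is

$$(y_1+a_1y_2+a_2s^{1/2}\iota^Ty)^2+(c_1y_2+a_3s^{1/2}\iota^Ty)^2+c_2^2\|Uy\|^2.$$

Put $y_0=(1+\lambda)^{1/2}\iota^Ty$ and $y_\perp=y-(\iota^Ty)\iota$. As a quadratic form in $(y_1,y_2,y_0,y_\perp)$, this differs by $o_P(1)$ in spectral norm from

$$y_1^2+(y_2+\omega^{1/2}y_0)^2+y_0^2+\|y_\perp\|^2,$$

whose extreme eigenvalues are $\kappa^{-1}$ and $\kappa$. Since $\|y\|^2\le y_0^2+\|y_\perp\|^2\le(1+\lambda)\|y\|^2$, part (ii) follows.

*Step 4: the statistics.* The screened columns span the same space as $e_1$, $e_2$ and the columns of $U$. Hence

$$\|\epsilon-P\epsilon\|^2=\frac{R^2}{1+\zeta^T\Gamma^{-1}\zeta}\simeq\frac n{1+\lambda},\qquad\|P\epsilon\|^2=\xi_1^2+\xi_2^2+R^2\zeta^TW\zeta\simeq\frac{n\lambda}{1+\lambda}.$$

Thus $V\simeq\lambda$ and $\bar\sigma^2\simeq1/(1+\lambda)$. Define

$$f_2=e_2-\frac{a_3s^{1/2}}{c_2}UW\iota,\qquad f_1=e_1-\frac{a_1}{c_1}f_2-\frac{a_2s^{1/2}}{c_2}UW\iota.$$

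For $l=1,2$, the vector $f_l$ lies in the screened span and is orthogonal to every screened column except $x_l$. Therefore $|T_l|=|f_l^TY|/(\bar\sigma\|f_l\|)$. By (A.8), $\|f_2\|^2\simeq1+\omega$ and

$$f_2^TY=\xi_2-\frac{a_3s^{1/2}}{c_2}R\,\iota^TW\zeta\simeq-\Big(\frac{\omega n\lambda}{1+\lambda}\Big)^{1/2}.$$

This proves (iii). Next, $\|f_1\|\ge1$, and (A.4) and (A.8) give $f_1^TY=\mu+o_P(\{n\lambda/(1+\lambda)\}^{1/2})$. This proves (iv).

*Step 5: the row norms.* The vectors $e_1$ and $e_2$ contribute $O(m)$ to each squared row norm. By (b), $n\max_i\nu_i^2\le C\log n$ with probability tending to one. The terms $\zeta_j\nu$ thus contribute at most $C\|\zeta\|^2\log n\simeq C\lambda\log n$, which is $O(m)$ under the conditions of (v).

For each $i$, the variables $n^{1/2}(v_j)_i$, $j\in S$, are conditionally independent and uniformly sub-Gaussian by (b). Exponential Markov and union bounds give $\max_in\sum_{j\in S}(v_j)_i^2\le C(m+\log n)$ with probability tending to one. This proves (v).

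*Step 6: a non-random design.* There is a sequence $\delta_n\to0$ such that all the assertions hold with tolerance $\delta_n$ outside an event of joint probability at most $\delta_n$. By Fubini's theorem, for each large $n$ some realization of $u_3,\dots,u_p$ has conditional failure probability at most $\delta_n$. These realizations are the required designs. □

*Proof of Corollary 3.1.* For constant $b$, the models of Theorem 3.1 are regular. Part (i) follows from Corollary 2.1(iii) and from Theorem 3.1(iii) with $\omega/(1+\omega)>(1-\delta)^2$.

If $\lambda\to0$, then $\gamma=2\gamma_0=o(n^{1/2})$ satisfies both conditions of Corollary 2.1(iii) in every regular sequence. Otherwise, $\lambda\ge\lambda_0>0$ along a subsequence. Take $\omega=1$ and a constant $b$ with $0<b^2<\lambda_0/\{2(1+\lambda_0)\}$. By Theorem 3.1(iii)–(iv), $\Pr(|T_2|>|T_1|)\to1$ along this subsequence. On that event, no value of $\gamma$ gives $\hat J=\{1\}$. □
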